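# A Wilks Theorem and the Exact BIC Threshold for Nonparametric Hawkesian Graphical Event Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Hawkesian graphical event models (HGEMs) are learned by greedy search over BIC scores. This needs no regularization parameter, but it has required a parametric form for the kernels. We show that the parametric form can be dropped. Each kernel is fitted by unpenalized maximum likelihood over all nonincreasing functions on a finite horizon, possibly multiplied by a reference shape. For one event stream of length $T$, we prove that twice the log-likelihood ratio for an absent edge is asymptotically normal with mean $\frac12\log T$ and variance $\frac32\log T$. The limit does not depend on the rest of the network, whose kernels are unknown and may be discontinuous. This gives a nonparametric test of Granger causality with explicit critical values. It also shows that BIC with penalty $\kappa\log T$ per edge is consistent exactly when $\kappa>\frac12$. Above this threshold, the true graph is asymptotically the only local minimum of the score, and forward-backward search finds it even when edge strengths are of order $\sqrt{\log T/T}$.

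**Keywords:** BIC; Granger causality; Graphical event models; Hawkes processes; Shape constraints; Wilks phenomenon

## 1. Introduction

System logs, health records and political news can all be read as streams of labeled events. The basic structural question about such data is: *does the past of one label affect the rate of another, once all remaining labels are accounted for?* Graphical event models record the answers in a directed graph (Didelez, 2008; Gunawardana and Meek, 2016). For a Hawkes process (Hawkes, 1971), an edge is present exactly when the corresponding kernel is nonzero (Eichler et al., 2017).

Yu et al. (2020) introduced HGEMs and learned them from a single stream by BIC and forward-backward search, with the aim of avoiding tuning parameters. They proved that, when the kernels are exponential, BIC prefers the true graph to its subgraphs and supergraphs. In their experiments, Gaussian kernels fitted better but selected worse graphs, so they used one kernel family for the structure and another for the fit. This leaves a question open. How large can the kernel family be before BIC stops working, and what does an edge cost when its kernel has no parametric form?

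We answer this for the cone of nonincreasing kernels and its reweightings. Although the cone is infinite-dimensional, **an absent edge costs exactly half of one BIC parameter**. The penalty that Yu et al. charge for an exponential kernel is therefore already enough for the whole cone. The constant comes from a Wilks theorem: the likelihood ratio for an absent edge has a normal limit that is free of all unknown kernels and base rates.

Nonparametric methods for Hawkes graphs usually rest on a dictionary, a spline basis or a prior. Hansen et al. (2015) and Cai et al. (2024) analyze penalized estimators, and Sulem et al. (2024) prove Bayesian graph consistency. The closest inferential result is due to Duverger and Rousseau (2026), who prove a Bernstein–von Mises theorem for integrated kernels under Hölder smoothness and derive a thresholding rule from it. They also point out why testing one edge is difficult: with several labels, the null model is no longer Poisson. Tests of local independence use basis expansions (Thams and Hansen, 2024) or independent replicates and auxiliary estimators (Christgau et al., 2023). Mossel and Sridhar (2026) and Linkerhägner et al. (2026) study a growing number of labels, which we do not, and the former also exploit very short lags. To our knowledge, no limit law has been available for a nonparametric likelihood ratio in this problem.

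Our proofs draw on shape-constrained inference. Groeneboom and Pyke (1983) found normal limits with logarithmic mean and variance for concave-majorant statistics of a uniform sample. That is the one-sample ancestor of our theorem. Other nonparametric Wilks theorems concern smoothing estimators (Fan et al., 2001) or the value of a monotone function at a point (Banerjee and Wellner, 2001). The new difficulty here is the nuisance. Fitting the other kernels can raise the likelihood by order $T^{1/3}$, and this gain must cancel between two fits to within $o(\sqrt{\log T})$. We obtain the cancellation by extending the lemma of Marshall (1970) to correlated designs. A related first-order decoupling for additive isotonic regression is due to Mammen and Yu (2007).

Section 2 describes the model, Section 3 states the results, and Section 4 discusses their limits. All proofs are in Appendix A.

## 2. Nonparametric HGEMs

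### 2.1 Problem Setup

Let $\mathcal E$ be a set of $M$ labels. We observe one stream on $(0,T]$, started from an empty history. We write $N_k$ both for the set of times of label-$k$ events and for their counting process. Label $e$ has conditional intensity

$$\lambda_e(t)=\gamma_e+\sum_{k\in\mathcal E}\ \sum_{s\in N_k,\ s<t}\phi_{ek}(t-s). \tag{1}$$

The log-likelihood is the sum over $e$ of

$$\int_0^T\log\lambda_e(t)\,dN_e(t)-\int_0^T\lambda_e(t)\,dt. \tag{2}$$

### 2.2 Model Description

Fix a horizon $A>0$ and a Lipschitz reference shape $w:[0,A]\to(0,\infty)$. The default is $w\equiv1$. Let $\mathcal F$ be the cone of bounded, nonnegative, nonincreasing, left-continuous functions on $(0,A]$. Put $\Phi_{ek}=\int\phi_{ek}$.

**Assumption 1 (Shape)** *Each kernel vanishes outside $(0,A]$, and on this interval $\phi_{ek}=wf_{ek}$ with $f_{ek}\in\mathcal F$.*

**Assumption 2 (Boundedness and Stability)** *For some $B>1$, we have $1/B\le\gamma_e\le B$ and $f_{ek}\le B$, and the matrix $\Phi$ has spectral radius at most $1-1/B$.*

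The procedures below do not use $B$. With $w\equiv1$, the model contains box kernels, truncated exponentials, truncated bounded power laws and their mixtures. With $w(u)=e^{\beta u}$, it also contains the truncated Gaussian kernels $\alpha\exp\{-\omega^2(u-\mu)^2/2\}$ with $\omega^2\mu\le\beta$.

Some restriction of this kind is needed. If $\mu$ is an observed lag and $\alpha=\omega\to\infty$, the Gaussian kernel sends (2) to infinity whether or not the edge exists.

All limits are as $T\to\infty$, with $M,A,w,B$ and the true graph fixed. The true base rates and kernels may vary with $T$, so every result is uniform over Assumptions 1–2. We abbreviate "with probability tending to one" as w.h.p.

### 2.3 Relationship to Granger Causality

The true graph $\mathcal G^\star$ has parent sets $\mathrm{Pa}(e)=\{k:\Phi_{ek}>0\}$, and it may contain cycles and self-loops. It is the Granger causality graph of the process (Eichler et al., 2017; Yu et al., 2020). Testing whether $j$ Granger-causes $e$ thus means testing $\phi_{ej}=0$, with all other kernels as nuisance parameters.

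## 3. Learning Nonparametric HGEMs

### 3.1 Overview

For $S\subseteq\mathcal E$, let $\ell_e(S)$ be the maximum of (2) over $\gamma_e\ge0$ and $f_{ek}\in\mathcal F$ for $k\in S$, with the other kernels set to zero. For $j\notin S$, the likelihood ratio statistic is

$$\Lambda_e(j\mid S)=2\{\ell_e(S\cup\{j\})-\ell_e(S)\}.$$

Replacing $f_{ek}$ by the smallest member of $\mathcal F$ that agrees with it at the observed lags cannot decrease (2). The maximum is therefore attained by step functions with knots at observed lags, and computing it is a finite-dimensional concave program. A hat denotes any such maximizer.

### 3.2 Parameter Learning

The fitted kernels converge at the usual cube-root rate, up to logarithms. Their primitives converge at the parametric rate.

**Theorem 1** *Under Assumptions 1–2, let $S\supseteq\mathrm{Pa}(e)$. Then w.h.p. $\max_k\|\hat\phi_{ek}-\phi_{ek}\|_2\le T^{-1/3}(\log T)^C$ for a constant $C$, and*

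$$|\hat\gamma_e-\gamma_e|+\max_k\sup_{u\le A}\Big|\int_0^u(\hat\phi_{ek}-\phi_{ek})\Big|=O_P(T^{-1/2}).$$

### 3.3 Structure Learning

The next theorem is the main result.

**Theorem 2 (Wilks phenomenon)** *Under Assumptions 1–2, there are random variables $Q_{ej}$, one for each absent edge $j\to e$, such that w.h.p.*

$$|\Lambda_e(j\mid S)-Q_{ej}|\le C(\log T)^{1/3}\log\log T\quad\text{for all }S\supseteq\mathrm{Pa}(e)\text{ and }j\notin S.$$

*Moreover, the variables*

$$\frac{Q_{ej}-\frac12\log T}{\sqrt{\frac32\log T}} \tag{3}$$

*converge jointly in distribution to independent standard normal variables.*

The constants have a simple origin. The data resolve lags from about $1/T$ up to $A$, a range of length about $\log T$ on the logarithmic scale. Under the null, the fitted kernel has on average half a knot per unit of that scale, and each knot acts as one degree of freedom.

An edge that is present is detected at a nearly parametric strength.

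**Theorem 3 (Power)** *Under Assumptions 1–2, for each $\kappa>0$ there is a constant $C_\kappa$ such that w.h.p. the following holds for all $e$ and $S$. If $\Lambda_e(j\mid S)\le\kappa\log T$ for every $j\in\mathrm{Pa}(e)\setminus S$, then $\Phi_{ej}<C_\kappa\sqrt{\log T/T}$ for every $j\notin S$.*

Let $z_{1-\alpha}$ be the standard normal quantile, and reject $\phi_{ej}=0$ when

$$\Lambda_e(j\mid\mathcal E\setminus\{j\})>\tfrac12\log T+z_{1-\alpha}\sqrt{\tfrac32\log T}.$$

By Theorem 2, this test has asymptotic level $\alpha$. By Theorem 3, its power tends to one uniformly over $\Phi_{ej}\ge C_1\sqrt{\log T/T}$. Adding a kernel $\epsilon w$ changes the law of the stream by $O(T\epsilon^2)$ in Kullback–Leibler divergence. So even a test that knows the kernel shape can improve this order by at most a factor $\sqrt{\log T}$.

For a graph $\mathcal G$ with parent sets $S_e$, define

$$BIC_\kappa(\mathcal G)=\sum_{e\in\mathcal E}\big\{-2\ell_e(S_e)+\kappa|S_e|\log T\big\}. \tag{4}$$

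Yu et al. (2020) charge $\kappa=2$ for an exponential kernel. A *local minimum* is a graph whose score cannot be lowered by adding or deleting one edge.

**Theorem 4 (Exact BIC threshold)** *Under Assumptions 1–2, fix $\kappa>0$ and suppose that every true edge has $\Phi_{ej}\ge C_\kappa\sqrt{\log T/T}$. Then w.h.p. (4) has exactly one local minimum $\hat{\mathcal G}$, it contains $\mathcal G^\star$, and Algorithm 1 below returns it. Furthermore:*

1. *If $\kappa>\frac12$, then $\hat{\mathcal G}=\mathcal G^\star$ w.h.p.*
2. *If $\kappa=\frac12$, then in the limit the absent edges enter $\hat{\mathcal G}$ independently, each with probability $\frac12$.*
3. *If $\kappa<\frac12$, then $\hat{\mathcal G}$ is the complete graph w.h.p.*

### 3.4 One-Step Learning Approach

A single kernel family now serves for both structure and fit. The search is the one used by Bhattacharjya et al. (2018) and Yu et al. (2020).

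> **Algorithm 1** Forward-backward search, run for each $e\in\mathcal E$
>
> 1. Start from $S=\varnothing$.
> 2. While some addition to $S$ lowers (4), make the best such addition.
> 3. While some deletion from $S$ lowers (4), make the best such deletion.
> 4. Return $S$ and the maximizer that defines $\ell_e(S)$.

The constants in Theorems 2 and 4 that set the critical values and the threshold involve neither $A$ nor $w$. Both inputs can therefore be removed asymptotically.

**Corollary 5** *For each $M$ there is a deterministic sequence $n_T\to\infty$ with the following property. Use $A=n_T$, $w(u)=e^{n_Tu}$ and $\kappa=2$. Take any fixed model (1) with positive base rates, spectral radius below one, and bounded, compactly supported kernels such that $e^{-\beta u}\phi_{ek}(u)$ is nonincreasing on $(0,\infty)$ for some $\beta$. Then Algorithm 1 returns $\mathcal G^\star$ w.h.p., and the test above has asymptotic level $\alpha$.*

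This covers every kernel that is positive and Lipschitz on some interval $[0,A']$ and zero afterwards, with any number of modes. The sequence $n_T$ comes from a diagonal argument and is not explicit.

## 4. Conclusion and Future Work

Likelihood and BIC learn the graph of an HGEM without a parametric kernel or a smoothing parameter. The likelihood ratio for an absent edge has a universal limit, the critical penalty is $\frac12\log T$, and greedy search reaches the global optimum.

The number of labels is fixed in our results. Memory is finite, as in much of the nonparametric Hawkes literature, so exponential and Gaussian kernels are covered only after truncation. The normal approximation operates on the scale of $\log T$, and we have not studied its accuracy in finite samples. Growing networks, infinite memory and finite-sample calibration remain open.

## Appendix A. Proofs

### A.1 Notation and Preliminary Bounds

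Rescale time so that $A=1$. This preserves likelihood ratios and shifts $\log T$ by a constant. Put $L=\log T$ and take $T$ large. Constants $c,C>0$ depend only on $M,B,w$, and on $\kappa$ where it appears. We write $x\preceq y$ for $x\le L^Cy$. An event has *overwhelming* probability if its complement has probability $O(T^{-p})$ for every $p$. Time integrals run over $(0,T]$.

Fix $e$ and write $\lambda=\lambda_e$. A *direction* $h$ consists of a number $h_0$ and bounded functions $h_k$ on $(0,1]$, for $k\in\mathcal E$. Set

$$X_h(t)=h_0+\sum_k\sum_{s\in N_k\cap[t-1,t)}(wh_k)(t-s).$$

Let $\|h\|_p^p=|h_0|^p+\sum_k\int|h_k|^p$ and $\|h\|=\|h\|_2$. Also put

$$|h|_*=|h_0|+\sum_k\sup_u\Big|\int_0^uh_k\Big|,\qquad V(h)=|h_0|+\sum_k\big(\sup|h_k|+\mathrm{TV}(h_k)\big),$$

where TV is total variation.

The *generators* are the unit intercept $\mathbf 1_0$ and the directions $\mathbf 1_{k,u}=\mathbf 1_{k,(0,u]}$. Here $\mathbf 1_{k,J}$ is the indicator of the interval $J$, placed in coordinate $k$. We write $X_{k,J}$ and $X_{k,u}$ for the corresponding processes. Let $\mathcal X_S$ consist of $\mathbf 1_0$ and all $\mathbf 1_{k,u}$ with $k\in S$. The parameter cone $\Theta_S$ consists of the mixtures of $\mathcal X_S$ under finite positive measures. A generator is *active* in a mixture if it carries an atom.

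The true parameter $\theta^\star=(\gamma_e,(f_{ek})_k)$ satisfies $X_{\theta^\star}=\lambda$. Define

$$\ell(\theta)=\int\log X_\theta\,dN_e-\int X_\theta\,dt,\qquad Z_\theta(h)=\int\frac{X_h}{X_\theta}dN_e-\int X_h\,dt,\qquad W=Z_{\theta^\star},$$

$$H(g,h)=\int\frac{X_gX_h}{\lambda^2}dN_e,\qquad\tilde H(g,h)=\int\frac{X_gX_h}{\lambda}dt,\qquad\mathsf I=\frac{EH}{T}=\frac{E\tilde H}{T}.$$

We use three elementary facts. First, the maximizer $\hat\theta_S$ over $\Theta_S$ satisfies

$$Z_{\hat\theta_S}(x)\le0\ \text{ for }x\in\mathcal X_S,\quad\text{with equality for active }x. \tag{5}$$

In particular, $\int X_{\hat\theta_S}dt=N_e(T)$. Second, with $\delta=\theta-\theta^\star$,

$$Z_\theta(h)=W(h)-H(\delta,h)+\int\frac{X_hX_\delta^2}{\lambda^2X_\theta}dN_e. \tag{6}$$

Third, $\log(1+x+y)\le\log(1+x)+\log(1+y)$ for $x,y\ge0$. So for nonnegative directions $g,h$ and finite $\ell(\theta)$,

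$$\ell(\theta+g+h)-\ell(\theta)\le\{\ell(\theta+g)-\ell(\theta)\}+\{\ell(\theta+h)-\ell(\theta)\}. \tag{7}$$

Throughout, $\psi(x)=x-\log(1+x)$.

**Lemma 6** *The $n$-th factorial moment measure of the stream has a density $m_n\le C^nn!$. This uses only the bounds on the base rates, the kernels and the spectral radius, and not monotonicity.*

**Proof** The law of the stream is absolutely continuous with respect to a Poisson law, and its size is dominated by a linear birth process. So $m_n$ exists and is integrable. Let $\rho=1-1/(2B)$ and $v=\sum_{i\ge0}(\Phi/\rho)^i(1,\dots,1)^\top$. Then $\Phi v\le\rho v$, and $1\le v_k\le C$ by compactness of the set of admissible $\Phi$.

Take points $z_i=(s_i,k_i)$, with $s_n$ the latest. Compensating the latest point gives

$$m_n(z_1,\dots,z_n)=\Big(\gamma_{k_n}+\sum_{i<n}\phi_{k_nk_i}(s_n-s_i)\Big)m_{n-1}(z_1,\dots,z_{n-1})+\sum_l\int\phi_{k_nl}(s_n-s)\,m_n(z_1,\dots,z_{n-1},(s,l))\,ds.$$

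Write this as $m_n=a_n+\mathcal Vm_n$. For symmetric $g\ge0$, we have $\int_{[0,t]^n}\mathcal Vg\le Cn\int_0^t(\int_{[0,s]^n}g)\,ds$. Hence $\mathcal V^im_n\to0$ in $L^1$, and $m_n=\sum_i\mathcal V^ia_n$. In the norm $\sup|g|/\prod_iv_{k_i}$, the operator $\mathcal V$ has norm at most $\rho$. So the norm of $m_n$ is at most $Cn$ times that of $m_{n-1}$. ■

Let $n(t)$ be the number of events in $[t-3,t)$. Lemma 6 gives $E(1+c)^{n(t)}\le2$. Thus $\sup_{t\le T}n(t)\le L^2$ with overwhelming probability.

For the pair $\mathbf 1_{k,J},\mathbf 1_{l,J'}$, put $v(J,J')=|J||J'|+1\{k=l\}|J\cap J'|$. Expanding into sums over distinct events gives, for integers $p\ge1$,

$$EX_{k,J}(t)^p\le C_p|J|,\qquad E\{X_{k,J}(t)X_{l,J'}(t)\}^p\le C_p\,v(J,J'). \tag{8}$$

Inserting a factor $X_h(t)$, where $h\ge0$ vanishes in the coordinates already involved, multiplies these bounds by at most $C\|h\|_1$. If $P_k(u)$ counts pairs of a $k$-event and a later $e$-event at lag at most $u$, then also $EP_k(u)\le CTu$.

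We need the following *window bound*. Take a window of length at most 3 in $(0,T]$. The probability that it is empty is at least $c$. So is the probability density that it contains exactly one event, with a given label and position. Indeed, given the past, both are at least $ce^{-Y}$, where $Y$ is the total intensity over the window due to base rates and earlier events. Jensen's inequality gives $Ee^{-Y}\ge e^{-EY}\ge c$.

**Lemma 7** *Let $G(t)$ be a function of $t$ and the events in $[t-3,t)$, with $|G(t)|\le C(1+n(t))^C$ and $EG(t)^2\le v$. With overwhelming probability, both $\int G\,dt$ and $\int(G/\lambda)\,dN_e$ are within $L^C(1+\sqrt{Tv})$ of $E\int G\,dt$.*

**Proof** Use the Poisson cluster representation (Hawkes and Oakes, 1974). Cluster sizes are total progenies of a subcritical Poisson branching process, so they have exponential tails, uniformly under Assumption 2. Delete every cluster with more than $L^2$ events. Evaluate $G$ on what remains, and set it to zero when the window holds more than $L^2$ events. Call the result $G'$.

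With overwhelming probability $G'=G$ on $(0,T]$. Also $|G'|\preceq1$, $EG'(t)^2\le v+T^{-2}$ and $|E\int(G'-G)\,dt|\le1$. Each remaining cluster lasts at most $L^2$. So the integrals of $G'$ over consecutive blocks of length $2L^2$ are 1-dependent. Each is $\preceq1$ in absolute value, and their variances sum to $\preceq1+Tv$. Bernstein's inequality for the even and odd blocks proves the first claim. Applied to $G'^2$, the same argument gives $\int G^2dt\preceq1+Tv$.

The two integrals differ by the martingale $\int(G/\lambda)(dN_e-\lambda\,dt)$. Set its integrand to zero when $n(t)>L^2$. Its jumps are then $\preceq1$, and its predictable variation is at most $B\int G^2dt$. Bernstein's inequality for martingales completes the proof. ■

In particular, w.h.p. $cT\le N_k(T-1)\le N_k(T)\le CT$ for every label $k$.

**Lemma 8** *Statements (a)–(c) hold w.h.p., simultaneously for all intervals, all $u$, and all directions with $V(g),V(h)\preceq1$.*

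*(a) At $(\mathbf 1_{k,J},\mathbf 1_{l,J'})$, we have $|H-T\mathsf I|+|\tilde H-T\mathsf I|\preceq1+\sqrt{Tv(J,J')}$.*

*(b) $|W(g)|+|(H-T\mathsf I)(g,h)|\preceq1+\sqrt{T\|g\|_1}$.*

*(c) If $g_j=0$, then $|(H-T\mathsf I)(g,\mathbf 1_{j,u})|\preceq1+\sqrt{Tu\|g\|_1}$.*

*In addition, the following bound holds without logarithmic loss.*

*(d) If $|J|\ge1/T$, then $E\sup_{J'\subseteq J}|W(\mathbf 1_{k,J'})|^6\le C(T|J|)^3$.*

**Proof** Treat $\mathbf 1_0$ as an interval of length one with a label of its own. Apply Lemma 7 and (8) to $G=X_{k,J}$ and $G=X_{k,J}X_{l,J'}/\lambda$, with a union bound over endpoints on a grid of mesh $T^{-2}$. The integrals increase with $J$ and $J'$, and their means change by $O(1/T)$ when an endpoint moves by one mesh. So the bounds extend to all intervals. This proves (a), and also $|W(\mathbf 1_{k,J})|\preceq1+\sqrt{T|J|}$.

Suppose that a signed measure $\nu$ satisfies $|\nu(J)|\le\alpha\sqrt{|J|}+\beta$ for all intervals. Then

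$$\Big|\int g\,d\nu\Big|\le2\alpha\sqrt{V(g)\|g\|_1}+2\beta V(g). \tag{9}$$

To see this, let $i(y)$ be the number of component intervals of $\{g>y\}$, so that $\int_0^\infty i(y)\,dy\le V(g)$. We have $|\nu\{g>y\}|\le\alpha\sqrt{i(y)\,|\{g>y\}|}+\beta i(y)$. Integrate over $y>0$ using Cauchy–Schwarz, and repeat for $-g$.

Since $v(J,J')\le2|J|$, (9) gives (b) for $W$ and for $h=\mathbf 1_{l,J'}$. A second application in the other argument, with $\alpha=0$, gives general $h$. For $k\ne j$ we have $v(J,(0,u])=u|J|$, which gives (c).

For (d), Lemma 6 shows that $\int X_{k,J}^2dt\le C|J|\sum_{i\le T+3}n(i)^2$ has $L^3$ norm at most $CT|J|$. The Burkholder–Rosenthal inequality and (8) give

$$E|W(\mathbf 1_{k,J})|^6\le C\{(T|J|)^3+T|J|\}.$$

Bisect $J$ repeatedly, down to cells with length in $[1/T,2/T)$. The maximum over the $2^i$ cells of level $i$ has $L^6$ norm at most $C2^{-i/3}\sqrt{T|J|}$, which is summable in $i$. Within a final cell $J''$, the supremum over subintervals is at most $|W(\mathbf 1_{k,J''})|+2\int X_{k,J''}dt$. The last integral is at most $CN_k(T)/T$, which has bounded moments. ■

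### A.2 A Marshall Lemma for Correlated Designs

The information splits into a diagonal part and a smoothing part. Duverger and Rousseau (2026) study this decomposition in Hölder spaces. We need a version for kernels of bounded variation.

**Lemma 9** *We have $\mathsf I(h,h)\ge c\|h\|^2$. Moreover, $\mathsf I=\mathsf D+\mathsf R$, where*

$$\mathsf D(g,h)=g_0h_0+\sum_k\int d_kg_kh_k,\qquad|\mathsf R(g,h)|\le C|g|_*\|h\|_1,$$

*with $c\le d_k\le C$ and $\mathrm{TV}(d_k)\le C$.*

**Proof** Keep only the outcomes with at most one event in $[t-1,t)$. On these, $\lambda(t)\le C$. The window bound gives

$$\mathsf I(h,h)\ge c\Big\{h_0^2+\sum_k\int(h_0+wh_k)^2\Big\}\ge c'\|h\|^2.$$

Next let $g,h$ be bounded scalar functions vanishing outside $(0,1]$, and put $\Gamma=\sup_u|\int_0^ug|$. We claim that, for every $t$,

$$\Big|E\sum_{s'\in N_l}\frac{g(t-s')}{\lambda(t)}\Big|\le C\Gamma,\qquad\Big|E\sum_{s\in N_k,\ s'\in N_l,\ s\ne s'}\frac{h(t-s)g(t-s')}{\lambda(t)}\Big|\le C\Gamma\|h\|_1. \tag{10}$$

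First suppose that the kernels are $C^1$ on $\mathbb R$ and vanish outside $(0,1)$, with bounded supremum and total variation. They need not be monotone. Put $\varpi=\sum_{k,l}|\phi_{kl}'|$, so that $\|\varpi\|_1\le C$. A configuration on $(0,t)$ has likelihood

$$p_t=\prod_{(s,k)}\lambda_k(s)\,\exp\Big(-\sum_k\int_0^t\lambda_k\Big).$$

Regard $\pi=p_t/\lambda(t)$ as a function of the position $s'$ of one event, with all other events $y$ fixed. All intensities are at least $1/B$, so

$$|\partial_{s'}\pi|\le Cp_t\Big(1+\varpi(t-s')+\sum_y\varpi(|y-s'|)\Big).$$

Integrate by parts over $s'\in(\max(0,t-1),t)$. This gives

$$\Big|\int g(t-s')\pi\,ds'\Big|\le\Gamma\Big(\bar\pi+2\int|\partial_{s'}\pi|\,ds'\Big),$$

where $\bar\pi$ is the average of $\pi$ over that interval. Multiply by $1$ or by $\sum_s|h(t-s)|$, and integrate out the other events. The likelihood integrates to $m_1$, $m_2$ or $m_3$, which are bounded by Lemma 6. Each factor $\varpi$ integrates to at most $C$. This proves (10) for smooth kernels.

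In general, approximate the kernels almost everywhere by such smooth kernels, keeping the supremum and total variation bounded and the spectral radius away from one. The likelihoods converge almost everywhere, and hence in $L^1$ by Scheffé's lemma. Lemma 6 gives uniform integrability, so (10) passes to the limit.

Let $a_k$ be the density of the measure $J\mapsto T^{-1}E\int\#\{s\in N_k:t-s\in J\}\lambda(t)^{-1}dt$. The window bound and Lemma 6 give $c\le a_k\le C$. The first bound in (10) shows that $a_k$ has a version with $\mathrm{TV}(a_k)\le C$. Put $d_k=w^2a_k$. The terms of $X_gX_h$ that use the same event twice contribute $\sum_k\int d_kg_kh_k$ to $\mathsf I$. The other terms are bounded by Lemma 6 and (10), since $\sup_u|\int_0^uwg_k|\le C|g|_*$. ■

**Lemma 10** *Let $S\supseteq\mathrm{Pa}(e)$, let $\theta\in\Theta_S$ be a finite mixture, and put $\delta=\theta-\theta^\star$. Let $\epsilon\ge0$. Suppose that $\mathsf I(\delta,x)\ge-\epsilon$ for all $x\in\mathcal X_S$, and $\mathsf I(\delta,x)\le\epsilon$ for all $x$ active in $\theta$. Then $|\delta|_*\le C\epsilon$.*

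**Proof** Put $Y(x)=\min\{\mathsf I(\delta,x),\epsilon\}\in[-\epsilon,\epsilon]$. The map $u\mapsto Y(\mathbf 1_{k,u})$ is Lipschitz and vanishes at zero. So $Y$ extends to a linear functional $Y(h)=Y(\mathbf 1_0)h_0+\sum_{k\in S}\int y_kh_k$ with bounded $y_k$. The functional $z=Y-\mathsf I(\delta,\cdot)$ is nonpositive on $\Theta_S$, and $z(\theta)=0$.

Let $\theta^\circ$ maximize $Y(h)-\frac12\mathsf D(h-\theta^\star,h-\theta^\star)$ over $\Theta_S$. Its $k$-th coordinate is the weighted projection of the bounded function $\theta^\star_k+y_k/d_k$ on the nonnegative nonincreasing functions, so it exists and is bounded. Put $\delta^\circ=\theta^\circ-\theta^\star$. Then $z^\circ=Y-\mathsf D(\delta^\circ,\cdot)$ is nonpositive on $\Theta_S$, and $z^\circ(\theta^\circ)=0$. By continuity, $z^\circ$ vanishes on the support of the mixing measure of $\theta^\circ$.

We now apply Marshall's argument to $p(u)=\int_0^ud_k\delta_k^\circ$. We have $p\ge-\epsilon$ everywhere, and $p\le\epsilon$ at zero and on the support. On a gap of the support, $\theta_k^\circ$ is constant, so $\delta_k^\circ$ is nondecreasing and $p$ is largest at an endpoint. Beyond the support, $\theta_k^\circ=0$ and $p$ is nonincreasing. Hence $|p|\le\epsilon$. The same reasoning gives $|\delta_0^\circ|\le\epsilon$. Since $1/d_k$ has bounded variation, $|\delta^\circ|_*\le C\epsilon$.

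Finally, let $h=\theta-\theta^\circ$. Then $z(h)\ge0\ge z^\circ(h)$, so

$$0\le z(h)-z^\circ(h)=-\mathsf I(h,h)-\mathsf R(\delta^\circ,h).$$

Lemma 9 gives $c\|h\|^2\le C\epsilon\|h\|$. Thus $|\delta|_*\le|\delta^\circ|_*+C\|h\|\le C\epsilon$. ■

### A.3 Proof of Theorem 1

**Lemma 11** *W.h.p., the following holds for every $S$. First, $V(\hat\theta_S)\preceq1$. Second, suppose that $\ell(\hat\theta_S)\ge\ell(\theta^\star)-\Delta$ with $T^{1/3}\le\Delta\le T^{2/3}$, and put $\delta=\hat\theta_S-\theta^\star$. Then $\|\delta\|\preceq\sqrt{\Delta/T}$, the fitted base rate is at least $1/(2B)$, and*

$$\sup_{x\in\mathcal X_{\mathcal E}}\big|Z_{\hat\theta_S}(x)-W(x)+T\mathsf I(\delta,x)\big|\preceq\Delta.$$

**Proof** Write $\hat\theta=\hat\theta_S$. W.h.p. $P_k(T^{-2})=0$. Markov's inequality at the $O(L)$ remaining dyadic scales then gives $P_k(u)\le L^2Tu$ for all $u$, w.h.p.

If $\hat\theta_k\ne0$, let $\mathbf 1_{k,u}$ be its active generator with the smallest $u$. Then $X_{\hat\theta}\ge\hat\theta_k(0+)X_{k,u}$, and (5) gives

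$$cTu\le\int X_{k,u}\,dt=\int\frac{X_{k,u}}{X_{\hat\theta}}dN_e\le\frac{P_k(u)}{\hat\theta_k(0+)}.$$

So $\hat\theta_k(0+)\le CL^2$. Also $\hat\theta_0\le N_e(T)/T$. This proves the first claim, and it follows that $|X_\delta|\preceq1$.

We have $\ell(\hat\theta)-\ell(\theta^\star)=W(\delta)-\int\psi(X_\delta/\lambda)\,dN_e$ and $\psi(x)\ge x^2/(2+2|x|)$. Thus $H(\delta,\delta)\preceq\Delta+|W(\delta)|$. Lemmas 8(b) and 9 give

$$T\|\delta\|^2+H(\delta,\delta)\preceq\Delta+\sqrt{T\|\delta\|}.$$

As $\Delta\ge T^{1/3}$, this implies $\|\delta\|\preceq\sqrt{\Delta/T}$ and $H(\delta,\delta)\preceq\Delta$. In particular, $\hat\theta_0\ge1/(2B)$. For a generator $x$, the last term in (6) is then $\preceq H(\delta,\delta)$. Lemma 8(b) gives $|(H-T\mathsf I)(\delta,x)|\preceq(T\Delta)^{1/4}\le\Delta$. ■

If $S\supseteq\mathrm{Pa}(e)$, Lemma 11 applies with $\Delta=T^{1/3}$ and gives the $L^2$ rate. Lemma 8(d) and the variance of $W(\mathbf 1_0)$ give $\sup_x|W(x)|=O_P(\sqrt T)$. By (5), Lemma 10 applies with $\epsilon=\sup_x|W(x)|/T+L^CT^{-2/3}$. Hence $|\hat\theta_S-\theta^\star|_*=O_P(T^{-1/2})$. Since $w$ is Lipschitz, Theorem 1 follows. ■

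### A.4 Proof of Theorem 2

**Step 1: Freezing the nuisance.** Fix $j\notin\mathrm{Pa}(e)$ and put $K=\log L$. Call $\eta\in\Theta_{\mathcal E\setminus\{j\}}$ *good* if

$$V(\eta)\le L^C,\qquad\|\eta-\theta^\star\|\le L^CT^{-1/3},\qquad|\eta-\theta^\star|_*\le KT^{-1/2},$$

where $C$ is large enough for the bounds of Section A.3. A good $\eta$ has $1/(2B)\le\eta_0\le2B$.

Regard $f\in\mathcal F$ as a direction in coordinate $j$, and put

$$F_\eta(f)=\ell(\eta+f)-\ell(\eta)=Z_\eta(f)-\int\psi(X_f/X_\eta)\,dN_e.$$

Let $\eta^0=\hat\theta_S$, and let $\eta^1$ be $\hat\theta_{S\cup\{j\}}$ with coordinate $j$ set to zero. Both are good w.h.p. Since $\ell(\eta^1)\le\ell(\eta^0)$,

$$2\sup_fF_{\eta^0}(f)\le\Lambda_e(j\mid S)\le2\sup_fF_{\eta^1}(f). \tag{11}$$

It is therefore enough to evaluate $\sup_fF_\eta(f)$. All bounds below are uniform over good $\eta$.

**Step 2: The nuisance barely moves the score.** We show that w.h.p.

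$$|Z_\eta(\mathbf 1_{j,u})-W(\mathbf 1_{j,u})|\le\big(CK\sqrt u+T^{-1/25}\big)\sqrt{Tu}\quad\text{for }1/T\le u\le1. \tag{12}$$

Put $\delta=\eta-\theta^\star$, so that $\delta_j=0$, and let $u_*=T^{-9/10}$.

For $u\ge u_*$ we use (6). Lemma 9 gives $T|\mathsf I(\delta,\mathbf 1_{j,u})|=T|\mathsf R(\delta,\mathbf 1_{j,u})|\le CK\sqrt T\,u$. Lemma 8(c) gives $|(H-T\mathsf I)(\delta,\mathbf 1_{j,u})|\preceq1+T^{-1/6}\sqrt{Tu}$. If $\delta^2$ denotes the coordinatewise square, then $X_\delta^2\preceq X_{\delta^2}$ by Cauchy–Schwarz. By the same two lemmas, the last term in (6) is

$$\preceq H(\delta^2,\mathbf 1_{j,u})\preceq Tu\|\delta\|^2+1+\sqrt{Tu}\,\|\delta\|\preceq1+T^{-1/6}\sqrt{Tu}.$$

Since $\sqrt{Tu}\ge T^{1/20}$, this proves (12) for $u\ge u_*$.

For $u<u_*$ we use a deterministic envelope. Put $\tau=T^{-2/9}$. Compare the monotone function $\eta_k$ at $s$ with its averages over $[s-\tau,s]$ and $[s,s+\tau]$. For $\tau<s\le1-\tau$, this gives

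$$|\delta_k(s)|\le\theta_k^\star(s-\tau)-\theta_k^\star(s+\tau)+\|\delta\|/\sqrt\tau.$$

Elsewhere $|\delta_k|\preceq1$. So there is a deterministic direction $\bar\delta$ with $|\delta|\le\bar\delta$ for every good $\eta$, with $\bar\delta_j=0$, and with $\|\bar\delta\|_1\preceq T^{-2/9}$. The left side of (12) is at most $C\int X_{j,u_*}X_{\bar\delta}\lambda^{-1}dN_e$. By the remark after (8), this has mean $\preceq T^{1/10-2/9}$. Markov's inequality completes the proof of (12).

**Step 3: Extreme lags are negligible.** For $U\subseteq(0,1]$, let $G_U$ be the supremum of $F_\eta(f)$ over those $f$ whose mixing measure is carried by $U$. By (7), $G_{U\cup U'}\le G_U+G_{U'}$. Put

$$a_0=L^{1/4}/T,\qquad a=L^q/T,\qquad b=L^{-q},$$

where $q$ is a large constant fixed in Steps 4 and 5.

W.h.p. $P_j(a_0)\le L^{1/3}$ and $P_j(1/(TL))=0$. For $f$ carried by $(0,a_0]$, put $\alpha=f(1/(TL))$. Then $\int X_f\,dt\ge c\alpha/L$, and $f\le\alpha$ at every observed lag. Hence

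$$G_{(0,a_0]}\le\sup_{\alpha\ge0}\{L^{1/3}\log(1+C\alpha)-c\alpha/L\}\le CL^{1/3}\log L.$$

Cover $(a_0,a)\cup(b,1]$ by $O(\log L)$ dyadic intervals $(v,2v]$ with $a_0/2\le v\le1/2$. By Lemma 8(d), a union bound and (12), w.h.p. $Z_\eta(\mathbf 1_{j,u})\le CK\sqrt{Tv}$ for all $u$ in each of them.

Let $n_v$ count the $e$-events $t$ whose window $[t-1,t)$ contains exactly one event, this event having label $j$ and lag at most $v$. We claim that w.h.p. $n_v\ge cTv$ for all these $v$.

Apply Lemma 7 and the window bound to the indicator that $[t-3,t)$ contains exactly one event, with label $j$ and in $[t-2,t-1)$. It follows that w.h.p. at least $cT$ of the $j$-events before $T-1$ have no other event within distance one. The compensator of $n_v$ is then at least $cTv$. The associated martingale has variance at most $CTv$. Chebyshev's inequality proves the claim, because $\sum_v1/(Tv)=O(L^{-1/4})$.

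Suppose that the mixing measure of $f$ lies in $(v,2v]$ and has mass $\alpha$. At the events counted by $n_v$, we have $X_\eta=\eta_0$ and $X_f\ge c\alpha$. Therefore

$$F_\eta(f)\le CK\alpha\sqrt{Tv}-cTv\,\psi(c\alpha)\le CK^2.$$

The last step uses $K=o(\sqrt{Tv})$ and $\sup_{x\ge0}\{xy-\psi(x)\}\le y^2$ for $0\le y\le\frac12$. Summing over the intervals, w.h.p.

$$G_{[a,b]}\le\sup_fF_\eta(f)\le G_{[a,b]}+CL^{1/3}\log L. \tag{13}$$

**Step 4: The middle lags give a cone projection.** Put $u_i=a(1+L^{-4})^{i-1}$, and choose $r$ with $u_r\le b<u_{r+1}$. Then $r\le2L^5$. Let $J_1=(0,u_1]$ and $J_i=(u_{i-1},u_i]$ for $i\ge2$. For $i\le r$, define

$$\sigma_i^2=T\int_{J_i}d_j,\qquad\xi_i=W(\mathbf 1_{j,J_i})/\sigma_i.$$

Note that $\sigma_i^2\asymp T|J_i|\ge L^{q-4}$. Let $\Pi$ be the Euclidean projection on the cone

$$\mathcal K=\{y\in\mathbb R^r:y_1/\sigma_1\ge\dots\ge y_r/\sigma_r\ge0\},$$

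and set $Q_{ej}=|\Pi\xi|^2$. This variable depends on neither $S$ nor $\eta$.

Put $H_\eta(g,h)=\int X_gX_hX_\eta^{-2}dN_e$. Consider the Gram matrices of the directions $\mathbf 1_{j,J_i}/\sigma_i$ under $H$, $\tilde H$ and $H_\eta$. Under $T\mathsf D$ the Gram matrix is the identity, and there are three sources of error.

- The entries of $T\mathsf R$ are $O(b)$, by Lemma 9.
- The entries of $H-T\mathsf I$ and $\tilde H-T\mathsf I$ are at most $L^C/\min_i\sigma_i$ in absolute value, by Lemma 8(a). This $C$ does not depend on $q$.
- We have $|X_\eta^{-2}-\lambda^{-2}|\le CX_{\bar\delta}/\lambda$. So each entry of $H_\eta-H$ is bounded by a variable that does not depend on $\eta$ and has mean $\preceq T^{-2/9}$.

For large $q$, all three matrices are therefore w.h.p. within $L^{-20}$ of the identity, entry by entry. The same holds for $\tilde H$ when the directions of all non-parents of $e$ are taken together.

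Any $f$ whose mixing measure $m$ lies in $[a,b]$ is constant on $(0,a]$. Cauchy–Schwarz gives

$$\int\sqrt u\,m(du)=\int\frac{f(u)}{2\sqrt u}du\le\|f\|\sqrt{1+\log(b/a)}. \tag{14}$$

Move the mass of $m$ down to the nearest grid point. This produces a step function $f^-\le f$, with values $y_i/\sigma_i$ on $J_i$ for some $y\in\mathcal K$. We have $W(f^-)=\langle\xi,y\rangle$ and $|y|^2\asymp T\|f^-\|^2$.

By Lemma 8(d), the oscillation of $u\mapsto W(\mathbf 1_{j,u})$ on $[u_i,u_{i+1}]$ exceeds $L^{-1}\sqrt{Tu_i}$ with probability $O(L^{-6})$. So w.h.p. this happens for no $i\le r$. Combining this with (12), and with (14) for $f^-$, we get

$$|Z_\eta(f)-\langle\xi,y\rangle|\le CL^{-1/2}|y|. \tag{15}$$

Let $\Psi(y)=\int\psi(X_{f^-}/X_\eta)\,dN_e$. If $|y|\le L$, then $X_{f^-}/X_\eta\le CL^3/\sigma_1\le L^{-2}$. The bound on $H_\eta$ then gives $\Psi(y)=(1+O(L^{-2}))|y|^2/2$. If $|y|>L$, convexity gives $\Psi(y)\ge L|y|/3$. Since $\psi$ increases on $[0,\infty)$ and $\langle\xi,y\rangle\le|\Pi\xi||y|$,

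$$F_\eta(f)\le\big(\sqrt{Q_{ej}}+CL^{-1/2}\big)|y|-\Psi(y).$$

On the event $Q_{ej}\le L$, this yields $2G_{[a,b]}\le Q_{ej}+C$. Taking the step function with $y=\Pi\xi$ in (15) yields $2G_{[a,b]}\ge Q_{ej}-C$. Steps 5 and 6 show that $Q_{ej}\le L$ w.h.p. Together with (11) and (13), this proves the first assertion of the theorem.

**Step 5: Gaussian approximation.** Stack the vectors $\xi$ of all absent edges into one vector of dimension $r'\le CL^5$. It is the terminal value of a martingale $\xi(t)$ with continuous predictable covariance $\Sigma(t)$. Different labels have no simultaneous events, so $\Sigma(T)$ is block diagonal over $e$, with blocks given by $\tilde H$. By Step 4, w.h.p. $\|\Sigma(T)-\mathrm{Id}\|_{\rm op}\le L^{-14}$.

Set the integrand to zero whenever $n(t)>L^2$, and stop when the largest eigenvalue of $\Sigma(t)$ reaches $1+L^{-6}/2$. W.h.p. this changes nothing. The jumps now have norm at most $CL^2/\min_i\sigma_i$, which is at most $L^{-20}$ for large $q$.

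Let $\chi:\mathbb R^{r'}\to[-1,1]$ be 1-Lipschitz, let $\zeta$ be standard Gaussian, and put

$$U(x,\Sigma)=E\chi\big(x+\{(1+L^{-6})\mathrm{Id}-\Sigma\}^{1/2}\zeta\big).$$

Then $\partial_\Sigma U=-\frac12\nabla_x^2U$. The smoothing covariance is at least $L^{-6}\mathrm{Id}/2$, so the third derivative of $U$ in $x$ has norm at most $CL^6$. In Itô's formula, the second-order terms cancel in expectation. Hence

$$|EU(\xi(T),\Sigma(T))-U(0,0)|\le CL^6\,E\sum_t|\xi(t)-\xi(t-)|^3\le CL^{-14}r'\to0.$$

Removing the smoothing at both ends costs $O(\sqrt{r'L^{-6}})+o(1)$. So $E\chi(\xi)-E\chi(\zeta)\to0$, uniformly in $\chi$.

The map $\xi\mapsto|\Pi\xi|$ is 1-Lipschitz. To find the joint limit of the variables $\sqrt{Q_{ej}}-\sqrt{L/2}$, we may therefore replace the vectors $\xi$ by independent standard Gaussian vectors.

**Step 6: The Gaussian projection.** Let $\mathbb B$ be a Brownian motion. For compact $U\subset(0,\infty)$, put

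$$R(U)=\sup\Big\{\int\mathbb B\,dm:\ m\ge0\text{ carried by }U,\ \int_0^\infty m([t,\infty))^2dt\le1\Big\}.$$

With $t_i=\sigma_1^2+\dots+\sigma_i^2$, the variable $|\Pi\zeta|$ has the law of $R(\{t_1,\dots,t_r\})$. We have $t_i\asymp Tu_i$ and $t_{i+1}/t_i\le1+CL^{-4}$. By Brownian scaling, we may multiply all $t_i$ by a common factor so that $t_1=n_0:=\lceil L^4\rceil$. Then $n=\lfloor t_r\rfloor$ satisfies $\log n=L+O(\log L)$.

The reflection principle and a union bound over $O(L^5)$ geometric cells give the following. W.h.p., $|\mathbb B(t')-\mathbb B(t)|\le L^{-1}\sqrt t$ whenever $t_1\le t\le t_r$ and $t\le t'\le(1+CL^{-4})t$.

Round a feasible $m$ on $[t_1,t_r]$ down to either of the grids $\{t_i\}$ or $\{n_0,\dots,n\}$. It stays feasible, and by (14) its objective changes by $O(L^{-1/2})$. Thus w.h.p.

$$R(\{t_1,\dots,t_r\})=R(\{n_0,\dots,n\})+O(L^{-1/2}).$$

Write $R_n=R(\{1,\dots,n\})$. Nonnegative functions satisfy $\|f+g\|^2\ge\|f\|^2+\|g\|^2$, so splitting $m$ at $n_0$ gives

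$$R_n^2-R_{n_0}^2\le R(\{n_0,\dots,n\})^2\le R_n^2.$$

Now $R_n$ is the norm of the projection of a standard Gaussian vector on the chamber $\{y_1\ge\dots\ge y_n\ge0\}$. We use two published facts.

- For a polyhedral cone, the squared norm of the Gaussian projection is a mixture of $\chi^2_k$ laws, weighted by the conic intrinsic volumes $v_k$ (McCoy and Tropp, 2014).
- For this chamber, $\sum_kv_kx^k=\prod_{i=1}^n\frac{x+2i-1}{2i}$ (Kabluchko et al., 2017).

So $R_n^2$ has the law of $\sum_{i\le n}\varepsilon_i\zeta_i^2$, where the $\varepsilon_i$ are Bernoulli with means $1/(2i)$, the $\zeta_i$ are standard normal, and all are independent. This sum has mean $\frac12\log n+O(1)$ and variance $\frac32\log n+O(1)$. The third moments of its terms sum to $O(\log n)$, so Lyapunov's theorem applies. Also $R_{n_0}^2=O_P(\log L)$.

It follows that $|\Pi\zeta|-\sqrt{L/2}$ converges to $N(0,\frac34)$. By Step 5, the variables $\sqrt{Q_{ej}}-\sqrt{L/2}$ converge jointly to independent copies of this law. This is equivalent to the limit asserted for (3). ■

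### A.5 Proof of Theorem 3

Let $P=\mathrm{Pa}(e)\setminus S$ be nonempty, and write $\hat\theta=\hat\theta_S$. By hypothesis, $\ell\le\ell(\hat\theta)+CL$ on $\Theta_{S\cup\{j\}}$ for each $j\in P$. We bound $\ell(\theta^\star)-\ell(\hat\theta)$ in two passes and then apply Lemma 10.

Put $\alpha=T^{-1/2}$ and $\theta'=(1-\alpha)\hat\theta$. Since $\int X_{\hat\theta}\,dt=N_e(T)$,

$$\ell(\theta')=\ell(\hat\theta)+N_e(T)\{\alpha+\log(1-\alpha)\}\ge\ell(\hat\theta)-C.$$

Split $\theta^\star=\sum_{j\in P}\theta^{(j)}$ with $\theta^{(j)}\in\Theta_{S\cup\{j\}}$. Concavity and (7) give

$$(1-\alpha)\ell(\hat\theta)+\alpha\ell(\theta^\star)\le\ell(\theta')+\sum_{j\in P}\{\ell(\theta'+\alpha\theta^{(j)})-\ell(\theta')\}\le\ell(\hat\theta)+CL.$$

Hence $\ell(\theta^\star)-\ell(\hat\theta)\preceq\sqrt T$. By Lemma 11, $\hat\theta_0\ge1/(2B)$ and $\|f_{ej}\|\preceq T^{-1/4}$ for $j\in P$.

Take $f\in\mathcal F$ in a coordinate $j\in P$. For every $s>0$,

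$$CL\ge\ell(\hat\theta+sf)-\ell(\hat\theta)\ge sZ_{\hat\theta}(f)-Cs^2\int X_f^2\,dN_e.$$

Optimizing over $s$ gives

$$Z_{\hat\theta}(f)\le C\Big(L\int X_f^2\,dN_e\Big)^{1/2}. \tag{16}$$

For $f=f_{ej}$, Lemmas 8(b) and 9 give $\int X_f^2dN_e\preceq H(f,f)\preceq\sqrt T$. By concavity, (5) and (16),

$$\ell(\theta^\star)-\ell(\hat\theta)\le Z_{\hat\theta}(\theta^\star-\hat\theta)\le\sum_{j\in P}Z_{\hat\theta}(f_{ej})\preceq T^{1/4}.$$

So Lemma 11 now applies with $\Delta=T^{1/3}$.

By Lemma 7, $\int X_{j,u}^2dN_e\le\int X_{j,1}^2dN_e\le CT$. Thus (5) and (16) give $Z_{\hat\theta}(x)\le C\sqrt{LT}$ for all $x\in\mathcal X_{S\cup P}$, and $Z_{\hat\theta}(x)=0$ for active $x$. Also $\sup_x|W(x)|\le\sqrt{LT}$ w.h.p. Lemma 10, applied to $S\cup P$, yields $|\hat\theta-\theta^\star|_*\le C\sqrt{L/T}$. Since $\hat\theta_j=0$ for $j\notin S$, the theorem follows. ■

### A.6 Proofs of Theorem 4 and Corollary 5

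Put $\hat S_e=\mathrm{Pa}(e)\cup\{j\notin\mathrm{Pa}(e):Q_{ej}>\kappa L\}$. The limit of (3) is continuous, so w.h.p. $|Q_{ej}-\kappa L|>L^{2/5}$ for every absent edge. This margin exceeds the error in Theorem 2. The following therefore hold w.h.p. for all $e$ and $S$.

1. If $S\not\supseteq\mathrm{Pa}(e)$, some addition strictly lowers the score, by Theorem 3.
2. If $S\supseteq\mathrm{Pa}(e)$, deleting a true parent $j$ strictly raises the score, by Theorem 3 applied to $S\setminus\{j\}$.
3. If $S\supseteq\mathrm{Pa}(e)$ and $j\notin S$, adding $j$ strictly lowers the score when $j\in\hat S_e$ and strictly raises it otherwise, by Theorem 2.

Hence $\hat S_e$ is the only local minimum for label $e$. The forward phase can stop only at a superset of $\hat S_e$, and the backward phase then removes exactly the surplus. The three cases of Theorem 4 follow from the joint limit of (3). ■

For Corollary 5, fix an integer $n\ge2$ and take $A=B=n$ and $w(u)=e^{nu}$. Theorems 2 and 4 hold along every sequence of true parameters, and there are finitely many graphs. So there is $T_n$ such that, for all $T\ge T_n$ and all models in this class whose edges have $\Phi_{ej}\ge1/n$:

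- Algorithm 1 errs with probability at most $1/n$.
- Each standardized null statistic is within Kolmogorov distance $1/n$ of the standard normal law.

Choose the $T_n$ increasing to infinity, and put $n_T=n$ for $T_n\le T<T_{n+1}$. After taking left-continuous versions of its kernels, every model in the corollary belongs to the $n$-th class for all large $n$. ■
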